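# What Is Left When Neurons Collapse? On the Spectral Limit of the Fine-Grained Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Steinhardt and Hu (2023) found that the small variation left inside a collapsed class can reveal sub-classes that were never labeled. We ask what this variation converges to if it is magnified as training continues. We answer the question for one-hidden-layer networks with a fixed readout and an activation that grows like $z^p$, $1<p\le2$, such as the squared ReLU. Training is by gradient flow on orthogonally separable data in which every sample is a support vector. The magnified class converges to the Fiedler vector of an explicit random walk on its inputs, and its further principal components converge to the next eigenvectors. This limit does not depend on the initialization, the width or $p$. The same walk determines the exact rate of Neural Collapse: for the squared ReLU, the relative within-class variance decays as $\log t$ to the power minus the spectral gap. On a Gaussian mixture, the limit has an all-or-nothing transition at the information-theoretic threshold for exact clustering. Above it, every hidden label is recovered. Below it, the variation concentrates on a few outliers, even when the sub-classes are visible in the inputs.

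## 1 Introduction

When a classifier is trained long past zero training error, the last-layer representations of each class tend to concentrate at one point. This is the first property of *Neural Collapse* (Papyan et al., 2020). The limiting configuration records the labels and little else.

Yang et al. (2023) showed that much more can be seen by zooming in. They merged the CIFAR-10 classes in pairs, trained until collapse, and recovered the original classes by clustering the remaining variation. They also proved that, early in training, a one-hidden-layer network keeps widely separated Gaussian sub-classes apart.

This leaves open what the remaining variation is. It could be a fading copy of the input geometry, or a random image of the inputs inherited from the initialization. It could also be a new object that training constructs. These possibilities say different things about when clusters found in this way can be trusted. We therefore ask:

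> *If a collapsing class is **magnified at the rate at which it shrinks**, does the picture converge, and **what does the limit say about the inputs**?*

**Our approach and findings.** We follow gradient flow on the cross-entropy loss to infinite time and expand the representations around their collapsed limit. The expansion is governed by a random walk on each class. It moves from sample $i$ to sample $j$ with probability $\langle x_i,x_j\rangle a_j$, where $a_j$ is the support-vector coefficient of $x_j$. Let $1=\lambda_1>\lambda_2\ge\cdots$ be its eigenvalues.

First, the magnified class has a limit. When $\lambda_2$ is simple, the samples line up according to the second eigenvector of the walk, its *Fiedler vector*. The initialization determines only the orientation and scale of the picture. Further principal components give further eigenvectors, so the network computes the coordinates used in spectral clustering.

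Second, the rate of collapse is a spectral quantity. Relative to the squared class mean, the variance of the class is asymptotic to a positive constant times
$$(\log t)^{-2(1-(p-1)\lambda_2)/p}.$$
A class therefore collapses more slowly when its walk mixes more slowly.

**A sharp threshold in a synthetic setting.** Suppose a class has $n$ samples in $\mathbb R^d$, from two Gaussian sub-classes whose means are $2\tau$ apart. In a high-dimensional regime, the limit changes abruptly at $n\tau^4=2d\log n$. Above this value it consists of two tight clusters with no misplaced sample. Below it, the limit is asymptotically uncorrelated with the sub-classes.

**Takeaway.** In this model, the process that collapses a class also computes a spectral embedding of it. The fine-grained structure inherits both the statistical power and the failure mode of that embedding.

## 2 Related Work

Sub-class structure in learned representations was studied empirically by Sohoni et al. (2020), Yang et al. (2023), and Nguyen and Kornblith (2023). The theorem of Yang et al. concerns a time before collapse. It requires $\tau\gg\sqrt d$ for unit noise, so the sub-classes already form tight clusters in the input.

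Several works analyze collapse while keeping the inputs in the model. Hong and Ling (2024) study minimizers of shallow networks, and Jacot et al. (2024) bound within-class variability in wide networks trained with weight decay. Gawade et al. (2026) derive a law for its decrease with depth in a kernel theory of linear networks. Closest to our setting, Min et al. (2025) build on Phuong and Lampert (2021) to prove directional collapse under gradient flow on orthogonally separable data. They train both layers of a ReLU network, so neither model contains the other. These works describe the collapsed state or the size of the deviation from it. To our knowledge, neither the limiting shape of that deviation nor its spectral exponent in time has been identified. Likewise, Lyu and Li (2020) and Ji and Telgarsky (2020) characterize the limiting direction of the weights. For linear classifiers, Soudry et al. (2018) also obtain the next term, which is generically bounded. Our next term diverges.

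Lin and Cohen (2010) cluster data using a power iteration that has almost converged to a constant. Related spectral descriptions hold for the early phases of t-SNE (Cai and Ma, 2022) and matrix sensing (Stöger and Soltanolkotabi, 2021). Embedding by the eigenvectors of a walk is the diffusion map of Coifman and Lafon (2006). Up to scale, our transition matrix has the same nonzero spectrum as the matrix that governs neuron splitting (Fukumizu and Amari, 2000; Wu et al., 2019).

The exact recovery threshold for Gaussian mixtures is due to Ndaoud (2022). Our Gaussian analysis uses the observation that the top of a random Laplacian spectrum is governed by its diagonal (Bandeira, 2018). It also uses the leave-one-out method (Abbe et al., 2020), which Deng et al. (2021) applied to graph Laplacians.

## 3 Preliminaries and Setup

### 3.1 Measuring Collapse and Fine-Grained Structure

Let $\Sigma_W$ be the average within-class covariance of the training representations, and let $\Sigma_B$ be the covariance of the class means. We measure collapse by $\operatorname{Tr}\Sigma_W/\operatorname{Tr}\Sigma_B$.

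For a class with two sub-classes, let $D_{jk}$ be the mean squared distance between representations from sub-classes $j$ and $k$. The Mean Squared Distance Ratio of Yang et al. (2023), applied to this class, is
$$\mathrm{MSDR}=\frac{2D_{12}}{D_{11}+D_{22}}.$$
It equals $1$ when the two sub-class means coincide, and it is large when the sub-classes form tight, separate clusters.

### 3.2 Training Setup

**Data.** There are $C\ge2$ classes, each with at least two samples. For a given class, let $X\in\mathbb R^{n\times d}$ have its inputs as rows, and let $K=XX^\top$.

**Assumption 3.1.**

1. $\langle x_i,x_j\rangle>0$ when $y_i=y_j$, and $\langle x_i,x_j\rangle<0$ otherwise.
2. For each class, $K$ is invertible and $a=K^{-1}\mathbf 1$ has positive entries.

The first condition is orthogonal separability. The second says that every sample is a support vector for $\min\{\|w\|:Xw\ge\mathbf 1\}$, a common situation in high dimension (Hsu et al., 2021). We verify both conditions for the model of Section 5.

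**Neural network.** Each class $y$ has $m\ge2$ neurons $w_{y,1},\dots,w_{y,m}$. The representation is $h(x)=(\sigma(w_{y,r}^\top x))_{y,r}$, and the logit of class $y$ is $\sum_r\sigma(w_{y,r}^\top x)$. The readout is thus fixed, as in Yang et al. (2023).

The activation vanishes on $(-\infty,0]$. Its derivative is locally Lipschitz and is positive on $(0,\infty)$, and
$$\sigma(z)=z^p\quad\text{for }z\ge1,\qquad 1<p\le2.$$

**Loss function and training algorithm.** We run gradient flow $\dot W=-\nabla L(W)$ on the summed cross-entropy loss. An initialization is *live* if every neuron has positive pre-activation on at least one sample of its own class. Its scale is unrestricted.

### 3.3 The Random Walk on a Class

Define
$$P=K\operatorname{diag}(a),\qquad \pi=a/\mathbf 1^\top a.$$
The entries of $P$ are positive, $P\mathbf 1=\mathbf 1$, and $\pi_iP_{ij}=\pi_jP_{ji}$. So $P$ is a reversible Markov matrix. It is similar to a positive definite matrix, and hence has eigenvalues
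$$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0=:\lambda_{n+1}.$$
Choose eigenvectors $\varphi_1=\mathbf 1,\varphi_2,\dots,\varphi_n$ that are orthonormal in $L^2(\pi)$. Put $J=I-\mathbf 1\mathbf 1^\top/n$, and let $\psi=J\varphi_2$ be the centered Fiedler vector.

## 4 The Limit of the Fine-Grained Representation Structure

Fix a class and expand its representations in the eigenbasis:
$$h(x_i)=\sum_{k=1}^n\varphi_k(i)\,\hat h_k(t).$$
Define
$$\gamma_k=\frac{1-(p-1)\lambda_k}{p},\qquad \mathcal I=\{2\le k\le n:\gamma_k<2\gamma_2\}.$$
The set $\mathcal I$ always contains $2$. It is all of $\{2,\dots,n\}$ if $p\le3/2$ or $\lambda_2\le1/2$.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and the initialization is live. After a finite time, only the $m$ neurons of a class are active on that class, so we may regard $\hat h_k$ as a vector in $\mathbb R^m$. As $t\to\infty$:*

*(a) For every sample of the class, $h(x_i)/\log t\to\omega^*$, where $\omega^*$ is a positive probability vector. It is uniform if $p<2$.*

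*(b) For each $k\in\mathcal I$ there is a vector $g_k\perp\mathbf 1$ such that*
$$\hat h_k(t)=(\log t)^{1-\gamma_k}\,(g_k+o(1)).$$
*The other coefficients with $k\ge2$ are $O((\log t)^{1-\kappa})$ for some $\kappa>\max_{k\in\mathcal I}\gamma_k$.*

*(c) For Lebesgue-almost every live initialization, any collection of at most $m-1$ of the vectors $g_k$ is linearly independent.*

Part (c) makes the rates in (b) exact. It lets us read off the geometry of the class. Write $\bar h$ for the class mean.

**Corollary 4.2.** *For almost every live initialization, the following hold.*

*(a) **Rate of collapse.** Let $\gamma_*$ be the smallest value of $\gamma_2$ among the classes. For some $c>0$,*
$$\operatorname{Tr}\Sigma_W/\operatorname{Tr}\Sigma_B=(c+o(1))(\log t)^{-2\gamma_*}.$$

*(b) **The magnified class.** If $\lambda_2>\lambda_3$, then*
$$\frac{h(x_i)-\bar h}{(\log t)^{1-\gamma_2}}\to\psi_i\,g_2,\qquad g_2\ne0.$$

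*(c) **Principal components.** Suppose $\ell\in\mathcal I$, $\ell\le m$ and $\lambda_\ell>\lambda_{\ell+1}$. The span of the first $\ell-1$ principal score vectors of the class converges to $\operatorname{span}(J\varphi_2,\dots,J\varphi_\ell)$.*

*(d) **A linear probe.** Suppose $\lambda_2>\lambda_3$. Let $v(t)$ be the first principal direction of the class, suitably signed, with its component along $\bar h$ removed. For every input $x$ with $\varrho(x):=a^\top Xx>0$,*
$$\frac{\langle v(t),h(x)\rangle}{(\log t)^{1-\gamma_2}}\to c\,\varrho(x)^{p-1}\psi(x),\qquad \psi(x):=\psi^\top K^{-1}Xx,$$
*where $c>0$ does not depend on $x$.*

The probe in (d) is built from training representations and coarse labels alone. It is a version of the Cluster-and-Linear-Probe test of Yang et al. (2023).

The proofs are in Appendix A. The main step is to show that the normalized loss derivatives converge to $\pi$ on a faster time scale than the neurons align. Differences between neurons then undergo a power iteration with $P$, whose running time is $\log\log t$.

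**The effect of similarity.** Suppose a class consists of two unit vectors with inner product $\rho\in(0,1)$. Then $\lambda_2=(1-\rho)/(1+\rho)$. For $p=2$, the relative variance decays as $(\log t)^{-2\rho/(1+\rho)}$. Similar inputs merge faster, which agrees qualitatively with the CIFAR-100 observations of Yang et al. (2023).

**The effect of the activation.** The condition $p>1$ matters. Take $p=1$, and initialize each neuron with pre-activation above $1$ on its class and below $0$ elsewhere. All neurons of a class then receive the same gradient forever. Their differences are frozen, and no eigenvector is amplified in them.

## 5 Is the Limit Faithful? A Sharp Threshold in a Synthetic Setting

**Data generation.** There are two classes $y=\pm1$, each with an even number $n$ of samples. Each class is split equally by hidden labels $s_i=\pm1$, and
$$x_i=y_i\mu+s_i\nu_{y_i}+\xi_i,\qquad \xi_i\overset{\mathrm{iid}}{\sim}\mathcal N(0,I_d).$$
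The vectors $\mu,\nu_+,\nu_-$ are orthogonal, and $\|\nu_\pm\|=\tau$. We fix $m\ge2$ and draw the initial weights independently from a centered Gaussian of any positive variance. Let $\mathrm{MSDR}_\infty$ be the limit of the MSDR as $t\to\infty$.

**Theorem 5.1.** *Fix $\epsilon>0$, and let $n\to\infty$ with*

1. *$d\gg n^3$;*
2. *$\sqrt{d\log n}\ll\|\mu\|^2\ll d/n$;*
3. *$\tau^2\le\|\mu\|^2/2$.*

*With probability tending to one, Assumption 3.1 holds, the initialization is live, $\lambda_2>\lambda_3$, and each class satisfies the following.*

*(a) If $n\tau^4\ge(2+\epsilon)d\log n$, then $\mathrm{MSDR}_\infty\to\infty$, and $\operatorname{sign}\psi=s$ up to a global sign. With that sign, the limiting probe of Corollary 4.2(d) predicts the hidden label of a fresh sample with probability $1-o(1)$.*

*(b) If $n\tau^4\le(2-\epsilon)d\log n$, then $\mathrm{MSDR}_\infty\to1$. Moreover, $n^{o(1)}$ samples carry a fraction $1-o(1)$ of the variance of the limiting magnified class.*

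For example, take $d=n^4$ and $\|\mu\|^2=n^{5/2}$. The threshold is then $\tau=d^{3/16+o(1)}$, far below the noise norm $\sqrt d$.

For the two-component mixture $s_i\nu+\xi_i$ with $d\gg n\log n$, Ndaoud (2022) proved that exact recovery is possible above $\tau=(2d\log n/n)^{1/4}$ and impossible below it, in the minimax sense and up to factors $1\pm\epsilon$. Part (a) attains this threshold, including its constant.

Throughout the theorem's regime, the MSDR of the raw inputs tends to $1$. The tight clusters in (a) are therefore created by training. On the other hand, the first principal score vector of the inputs aligns with $s$ as soon as $n\tau^4\gg d$. In the window $d\ll n\tau^4\le(2-\epsilon)d\log n$, the sub-classes dominate the first principal component of the inputs, while outliers dominate that of the representations. These claims and the theorem are proved in Appendix B.

## 6 Discussion

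We identified the limit of the variation that remains under Neural Collapse. It is a spectral embedding determined by the data, and its eigenvalues set the rates of collapse. The embedding can be statistically optimal, but the absence of dominant clusters in it does not imply their absence in the data.

Our results concern one hidden layer, a fixed readout, superlinear activations and Assumption 3.1. They do not establish the same limit for deep ReLU networks. They also take $t\to\infty$ first. Successive modes separate only by powers of $\log t$, so the limit can be approached extremely slowly, particularly in Section 5 where the eigenvalues are close. Finite-time versions, and the effects of depth and weight decay, remain open.

## References

- Abbe, E., Fan, J., Wang, K., and Zhong, Y. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.
- Bandeira, A. S. Random Laplacian matrices and convex relaxations. *Found. Comput. Math.*, 2018.
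- Cai, T. T. and Ma, R. Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. *JMLR*, 2022.
- Coifman, R. R. and Lafon, S. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.
- Deng, S., Ling, S., and Strohmer, T. Strong consistency, graph Laplacians, and the stochastic block model. *JMLR*, 2021.
- Fukumizu, K. and Amari, S. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- Gawade, P., Fischer, K., Wolf, G., and Szczurek, E. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820, 2026.
- Hong, W. and Ling, S. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. Preprint, 2024.
- Hsu, D., Muthukumar, V., and Xu, J. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.
- Jacot, A., Súkeník, P., Wang, Z., and Mondelli, M. Wide neural networks trained with weight decay provably exhibit neural collapse. Preprint, 2024.
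- Ji, Z. and Telgarsky, M. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- Lin, F. and Cohen, W. W. Power iteration clustering. *ICML*, 2010.
- Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- Min, H., Zhu, Z., and Vidal, R. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. *NeurIPS*, 2025.
- Ndaoud, M. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.
- Nguyen, T. and Kornblith, S. Probing clustering in neural network representations. arXiv:2311.07864, 2023.
- Papyan, V., Han, X. Y., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- Phuong, M. and Lampert, C. H. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.
- Sohoni, N., Dunnmon, J., Angus, G., Gu, A., and Ré, C. No subclass left behind: Fine-grained robustness in coarse-grained classification problems. *NeurIPS*, 2020.
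- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- Stöger, D. and Soltanolkotabi, M. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- Wu, L., Wang, D., and Liu, Q. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.
- Yang, Y., Steinhardt, J., and Hu, W. Are neurons actually collapsed? On the fine-grained structure in neural representations. *ICML*, 2023.

## A Proof of Theorem 4.1 and Corollary 4.2

The gradient is locally Lipschitz and $\int\|\dot W\|^2dt\le L(W(0))$, so the flow exists for all $t\ge0$.

Fix a class, with neurons $w_1,\dots,w_m$. Write
$$z_r=Xw_r,\qquad H_{ir}=\sigma(z_{ri}),\qquad f=H\mathbf 1,\qquad M=\pi^\top f,\qquad \theta=1-1/p.$$
Then $\gamma_k=1-\theta(1+\lambda_k)$ and $0\le\gamma_1<\gamma_2\le\dots\le\gamma_n<1$. Positive constants $c,\delta$ may change from line to line. Derivatives of norms and maxima are Dini derivatives.

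### A.1 The Global Dynamics of the Neurons

**Lemma A.1.** *Eventually every neuron has pre-activation above $1$ on its class and below $0$ elsewhere. Moreover, $M\to\infty$, $f/M\to\mathbf 1$, and*
$$H_{ir}/f_i=\omega_r^*+O(M^{-\delta})$$
*for a positive probability vector $\omega^*$, which is uniform if $p<2$.*

*Proof.* **Step 1: other classes have a bounded effect.** For a sample $j$ in the class, let $\alpha_j$ be its total softmax probability of a wrong label. For $j$ outside the class, let $\alpha'_j$ be its probability of this class's label. Then $w_r=X^\top A_r+v_r$, where
$$A_{rj}(t)=\int_0^t\alpha_j\sigma'(z_{rj}),\qquad \dot v_r=-\sum_{j\text{ outside}}\alpha'_j\sigma'(w_r^\top x_j)x_j.$$
For $j$ outside, Assumption 3.1 gives $v_r^\top x_j\ge w_r^\top x_j$. Thus $v_r^\top x_j>0$ whenever term $j$ is nonzero, and $\|v_r\|$ is nonincreasing. With $\tau_r=\mathbf 1^\top A_r$, we obtain
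$$z_r=KA_r+O(1),\qquad w_r^\top x_j\le O(1)-c\tau_r\quad(j\text{ outside}).\tag{1}$$
This holds for every class. Hence all wrong logits are bounded, and $\alpha_j\asymp e^{-f_j}$.

Call neuron $r$ *growing* if $\tau_r\to\infty$. The signs in Assumption 3.1 make every $z_{rj}$ nondecreasing. Therefore $r$ is growing if $z_{rj}(0)>0$ and $\int\alpha_j\,dt=\infty$ for some $j$. If no neuron were growing, $f$ would be bounded and each $\alpha_j$ would be bounded below, contradicting liveness. We may thus assume that neuron $1$ is growing. Put $\tau=\tau_1$ and $A=A_1$.

**Step 2: growing neurons synchronize.** We use a contraction argument of Birkhoff type. By (1), a growing neuron eventually satisfies $\dot z_{ri}=p\sum_jK_{ij}\alpha_jz_{rj}^{p-1}$. Let $\rho_i=z_{ri}/z_{1i}$, and let $\beta=dA/d\tau$, a probability vector. Then
$$\frac{d\rho_i}{d\log\tau}=\sum_jk_{ij}(\rho_j^{p-1}-\rho_i),\qquad k_{ij}=\frac{\tau K_{ij}\beta_j}{z_{1i}}\ge c\beta_j.$$
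Write $\rho_+=\max_i\rho_i$ and $\rho_-=\min_i\rho_i$.

If $p=2$, then $\rho_+$ is nonincreasing, $\rho_-$ is nondecreasing, and the derivative of $\rho_+-\rho_-$ is at most $-c(\rho_+-\rho_-)$.

If $p<2$, the derivative of $\rho_+$ is at most $c(\rho_+^{p-1}-\rho_+)$ when $\rho_+\ge1$. The derivative of $\rho_-$ is at least $c(\rho_-^{p-1}-\rho_-)$ when $\rho_-\le1$.

In both cases,
$$z_{ri}/z_{1i}=c_r+O(\tau^{-\delta}),\tag{2}$$
where $c_r>0$ does not depend on $i$, and $c_r=1$ if $p<2$.

**Step 3: growing neurons become constant on the class.** Non-growing neurons contribute $O(1)$ to $f$. So (2) gives $f_i=(c+o(1))z_{1i}^p$, with the same $c$ for all $i$. Also $z_{1i}\asymp\tau$, and hence $\beta_j/\beta_i\asymp e^{f_i-f_j}$. For each fixed $\eta>0$, the vector $\beta$ therefore puts vanishing mass on samples with $z_{1j}\ge(1+\eta)\min_i z_{1i}$. It follows that
$$\beta^\top KA\le\min_i(KA)_i+o(\tau)\le\pi^\top KA+o(\tau)=\frac{\tau}{\mathbf 1^\top a}+o(\tau).$$
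The left side is $\frac12\frac{d}{d\tau}A^\top KA$. Integrating gives
$$\Big(\frac A\tau-\pi\Big)^\top K\Big(\frac A\tau-\pi\Big)=\frac{A^\top KA}{\tau^2}-\frac1{\mathbf 1^\top a}\le o(1).$$
Thus $A/\tau\to\pi$ and $z_1/\tau\to\mathbf 1/\mathbf 1^\top a$.

**Step 4: every neuron grows.** Since $\pi_j>0$, we have $z_{1j}\asymp A_j\to\infty$. Thus $\alpha_j\,dt\asymp A_j^{1-p}\,dA_j$, whose integral diverges because $p\le2$. By Step 1, every neuron is growing. The lemma follows from (1), (2) and $M\asymp\tau^p$. ∎

After the time given by Lemma A.1, the classes decouple:
$$\dot H_{ir}=p^2\sum_jK_{ij}\alpha_j(H_{ir}H_{jr})^\theta,\qquad \alpha_j=\frac{C-1}{C-1+e^{f_j}}.\tag{3}$$

**Lemma A.2.** *We have $\hat\alpha:=\operatorname{softmax}(-f)\to\pi$ and $M/\log t\to1$.*

*Proof.* Lemma A.1 and (3) give $df/dM=(\mathbf 1^\top a)K\hat\alpha+o(1)$. Since $K\pi$ is a constant vector,
$$\frac{d}{dM}\mathrm{KL}(\pi\|\hat\alpha)=(\pi-\hat\alpha)^\top\frac{df}{dM}=-(\mathbf 1^\top a)(\pi-\hat\alpha)^\top K(\pi-\hat\alpha)+o(1).$$
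Whenever the divergence exceeds a fixed positive number, $\hat\alpha$ is bounded away from $\pi$. Hence the divergence tends to zero. In particular, $f-M\mathbf 1$ is bounded. Now (3) gives $\dot M\asymp M^{2\theta}e^{-M}$, which proves the second claim. ∎

### A.2 The Dynamics Near Collapse

We separate slow and fast variables, as in singular perturbation theory. Put
$$s=\log M,\qquad \varepsilon=e^{-s},\qquad q_{ir}=H_{ir}/f_i,\qquad b=M\mathbf 1-f.$$
A prime denotes $d/ds$. The rows of $q$ sum to one, and $b$ lies in $\pi^\perp=\{b:\pi^\top b=0\}$. Decompose
$$q=\mathbf 1\omega^\top+u,\qquad u=\sum_{k\ge2}\varphi_ku_k^\top,\qquad u_1=\omega-\mathbf 1/m.$$
Every $u_k$ lies in $\mathbf 1^\perp\subset\mathbb R^m$.

Let $\Theta(q)_{ij}=K_{ij}\sum_r(q_{ir}q_{jr})^\theta$. At $u=0$ this equals $SK$, where $S=\sum_r\omega_r^{2\theta}$. Hence $\Theta(q)^{-1}\mathbf 1$ is positive near $u=0$. Define $b^*(q)\in\pi^\perp$ by $e^{b^*(q)}\propto\Theta(q)^{-1}\mathbf 1$, and set $\zeta=b-b^*(q)$. Lemmas A.1 and A.2 give $u=O(e^{-\delta s})$ and $\zeta\to0$.

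**Lemma A.3.** *Near the set $\{\omega>0,\ u=0,\ \zeta=0,\ \varepsilon=0\}$, equation (3) takes the form*
$$u_k'=-\gamma_ku_k+L_k(u_1)u_k+R_k(u_1,u)+E_k(q,\zeta,\varepsilon),\qquad 1\le k\le n,\tag{4}$$
$$\zeta'=-e^sB(q,\zeta)\zeta+G(q,\zeta,\varepsilon).\tag{5}$$
*All the functions are smooth up to $\varepsilon=0$, and:*

- *$L_k\equiv0$ if $p=2$, and $L_k(0)=0$ if $p<2$;*
- *$R_k$ and $\partial_uR_k$ vanish at $u=0$;*
- *$E_k(q,0,0)=0$;*
- *$B=P|_{\pi^\perp}$ when $u=0$ and $\zeta=0$.*

*Proof.* Let $V=dH/dM$. By (3), $V_{ir}$ is proportional to
$$\sum_jK_{ij}\frac{e^{b_j}}{1+(C-1)e^{b_j-1/\varepsilon}}\big[q_{ir}q_{jr}(1-\varepsilon b_i)(1-\varepsilon b_j)\big]^\theta,$$
with normalization $\pi^\top V\mathbf 1=1$. So $V$ is smooth in $(q,b,\varepsilon)$ up to $\varepsilon=0$, and
$$q_{ir}'=\frac{V_{ir}-q_{ir}(V\mathbf 1)_i}{1-\varepsilon b_i},\qquad \varepsilon b'=\mathbf 1-V\mathbf 1.$$

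At $\varepsilon=0$ we have $V\mathbf 1=\Theta e^b/(\pi^\top\Theta e^b)$, which equals $\mathbf 1$ at $b=b^*(q)$. When also $u=0$, its derivative in $b\in\pi^\perp$ is $P$. Taylor's formula in $\zeta$ and $\varepsilon$ gives (5), with the term $-Db^*(q)q'$ included in $G$.

At $\zeta=0$ and $\varepsilon=0$, the equation for $q$ is $q'=V-q$, where
$$V_{ir}=\sum_jK_{ij}(\Theta^{-1}\mathbf 1)_j(q_{ir}q_{jr})^\theta.$$
The terms $E_k$ collect the difference between the full equation and this one. Write $(\Theta^{-1}\mathbf 1)_j=a_j(1+\eta_j)/S$, so that $\eta=O(|u|)$. Put $\chi_r=\omega_r^{2\theta-1}/S$. Expanding in $u$,
$$V_{ir}=\chi_r\omega_r\big(1+(P\eta)_i\big)+\theta\chi_r\big((I+P)u\big)_{ir}+O(|u|^2).$$
The rows of $V$ sum to one, and $\sum_r\chi_r\omega_r=1$. Hence $P\eta=-\theta(I+P)u\chi+O(|u|^2)$. Substituting,
$$V-q=\mathbf 1(\chi\odot\omega-\omega)^\top+\theta(I+P)uD-u+O(|u|^2),$$
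where $D=\operatorname{diag}(\chi)-\chi(\chi\odot\omega)^\top$ and $\odot$ is the entrywise product.

If $p=2$, or if $\omega$ is uniform, then $\chi=\mathbf 1$ and $uD=u$. Expanding in the $\varphi_k$ gives (4) for $k\ge2$, with $L_k=\theta(1+\lambda_k)(D^\top-I)$ on $\mathbf 1^\perp$.

Finally, $\chi\odot\omega-\omega$ vanishes identically if $p=2$. For $p<2$, it vanishes at the uniform vector, where its derivative on $\mathbf 1^\perp$ is $(2\theta-1)I=-\gamma_1I$. This gives (4) for $k=1$. ∎

Let $\Gamma=\min(2\gamma_2,1)$. Fix $\kappa$ with $\max_{k\in\mathcal I}\gamma_k<\kappa<\Gamma$, and put $\tilde\gamma_k=\min(\gamma_k,\kappa)$.

**Lemma A.4.** *We have $\zeta=O(e^{-s})$ and $u_k=O(e^{-\tilde\gamma_ks})$ for all $k\ge1$. For $k\in\mathcal I$, the limit $g_k=\lim_{s\to\infty}e^{\gamma_ks}u_k$ exists.*

*Proof.* Measure $\zeta$ in $L^2(\pi)$, where $P\succeq\lambda_nI$. Eventually (5) gives $|\zeta|'\le-ce^s|\zeta|+O(1)$. Thus $e^s|\zeta|$ is bounded, and $E_k=O(e^{-s})$.

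By Lemma A.1, both $u$ and $L_k(u_1)$ are $O(e^{-\delta s})$. With $|u|^2=\sum_{k\ge2}|u_k|^2$, equation (4) gives
$$|u|'\le(-\gamma_2+O(e^{-\delta s}))|u|+O(e^{-s}).$$
Since $\gamma_2<1$, Grönwall's inequality gives $u=O(e^{-\gamma_2s})$. Consequently,
$$u_k'=(-\gamma_kI+O(e^{-\delta s}))u_k+O(e^{-\Gamma s}).$$
A second application bounds $e^{\tilde\gamma_ks}u_k$. For $k\in\mathcal I$, the derivative of $e^{\gamma_ks}u_k$ is then integrable. ∎

### A.3 Analysis of Initialization

It remains to rule out cancellation in the leading coefficients.

**Lemma A.5.** *Let $Z\subset(\mathbf 1^\perp)^{\mathcal I}$ be a Borel set of measure zero. The live initializations for which $(g_k)_{k\in\mathcal I}\in Z$ have measure zero.*

*Proof.* For integers $N,T$, let $\mathcal E_{N,T}$ be the set of states at $s=T$ whose solutions of (4)–(5) satisfy
$$\min_r\omega_r\ge1/N,\qquad |u_k|\le Ne^{-\tilde\gamma_ks}\ \ (1\le k\le n),\qquad |\zeta|\le Ne^{-s}$$
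for all $s\ge T$. We take $T$ large in terms of $N$. These bounds then define a compact convex region on which Lemma A.3 applies, and $\mathcal E_{N,T}$ is closed. By Lemma A.4, every live trajectory passes through one of these countably many sets. Implied constants below depend on $N$, but not on $T$ or on the trajectory.

Take two solutions starting in $\mathcal E_{N,T}$, and denote their difference by $\Delta$. Fix $\kappa'\in(\kappa,1)$, and set
$$y_0=e^{\kappa's}\Delta\zeta,\qquad y_k=e^{\tilde\gamma_ks}\Delta u_k,\qquad Y=\max_{0\le k\le n}|y_k|.$$
Then $|\Delta q|=O(Y)$ and $|\Delta u|=O(e^{-\gamma_2s}Y)$. The mean value theorem and Lemma A.3 give
$$\Delta(L_ku_k)=O(e^{-(\gamma_1+\tilde\gamma_k)s}Y),\qquad \Delta R_k=O(e^{-2\gamma_2s}Y),\qquad \Delta E_k=O(e^{-\kappa's}Y).$$
The first term is present only for $p<2$, and then $\gamma_1>0$. Hence
$$y_k'=-(\gamma_k-\tilde\gamma_k)y_k+O(e^{-\delta s}Y),\qquad k\ge1.\tag{6}$$
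Because $e^s|\zeta|\le N$ on both solutions, (5) gives
$$|y_0|'\le-(ce^s-\kappa')|y_0|+O(e^{\kappa's}Y).$$
For large $T$, this is nonpositive whenever $|y_0|=Y$. Therefore $Y'\le O(e^{-\delta s})Y$. After increasing the lower bound on $T$, we have $Y(s)\le2Y(T)$ for all $s\ge T$, and integrating (6) gives
$$|\Delta g_k-y_k(T)|\le Y(T)/2,\qquad k\in\mathcal I.\tag{7}$$
In particular, $g=(g_k)_{k\in\mathcal I}$ is continuous on $\mathcal E_{N,T}$.

Now fix all coordinates at $s=T$ except $(u_k)_{k\in\mathcal I}$. For two states in this slice, $Y(T)=\max_{k\in\mathcal I}|y_k(T)|$. So (7) implies $\max_{k\in\mathcal I}|\Delta g_k|\ge Y(T)/2$. Thus $g$ has a Lipschitz inverse on the slice. The slice and the target lie in spaces of equal dimension, so $g^{-1}(Z)$ is null in each slice. By Fubini's theorem, $g^{-1}(Z)\cap\mathcal E_{N,T}$ is null.

Finally, we pull this back to time zero. The map $W\mapsto(z_1,\dots,z_m)$ is linear and onto. Where all these pre-activations exceed $1$ and $u$ is small, the change of variables to $(s,q,\zeta)$ is a diffeomorphism. The exceptional weights at level $T$ therefore form a null subset of the hypersurface $\{s=T\}$.

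The backward flow is locally Lipschitz jointly in the starting point and the elapsed time. It maps the product of this null subset with the time axis, wherever it is defined, to a null set of weights. A countable union over $N,T$ finishes the proof. ∎

### A.4 Recovering the Representations

*Proof of Theorem 4.1.* Part (a) follows from Lemmas A.1 and A.2. Since $b$ is bounded, $H=Mq+O(1)$. Thus $\hat h_k=Mu_k+O(1)$ for $k\ge2$, and Lemma A.4 gives (b). Linearly dependent tuples of at most $m-1$ vectors in $\mathbf 1^\perp$ form a null set, so Lemma A.5 gives (c). ∎

*Proof of Corollary 4.2.* The centered representation matrix is
$$JH=\sum_{k\ge2}(J\varphi_k)\hat h_k^\top,$$
and the vectors $J\varphi_k$, $k\ge2$, are linearly independent. Hence $M^{\gamma_2-1}JH$ has a nonzero limit, equal to $\psi g_2^\top$ if $\lambda_2>\lambda_3$. The class means divided by $\log t$ converge to nonzero vectors with disjoint supports. This proves (a) and (b).

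For (c), the sum over $2\le k\le\ell$ has $\ell-1$ singular values of order at least $M^{1-\gamma_\ell}$, because $g_2,\dots,g_\ell$ are independent. The remaining sum is $o(M^{1-\gamma_\ell})$. So each of the first $\ell-1$ left singular vectors of $JH$ has vanishing distance from the stated span.

For (d), equation (1) gives $w_r^\top x=z_r^\top K^{-1}Xx+O(1)$. By (b),
$$z_{ri}=\bar h_r^{1/p}\Big[1+M^{-\gamma_2}\Big(\frac{\psi_ig_{2r}}{p\omega_r^*}+o(1)\Big)\Big].$$
The $O(1)$ term is negligible because $\gamma_2<1/p$. Substituting and taking the $p$-th power gives, on the neurons of this class,
$$h(x)=\varrho(x)^p\,\bar h+M^{1-\gamma_2}\big(\varrho(x)^{p-1}\psi(x)g_2+o(1)\big).$$
The probe is supported on these neurons and annihilates the first term. It converges to the component of $g_2/|g_2|$ orthogonal to $\omega^*$. This component is nonzero, since $\mathbf 1^\top g_2=0$ and $\mathbf 1^\top\omega^*=1$. ∎

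## B Proof of Theorem 5.1

Auxiliary notation is local to this appendix. We treat the class $y=1$, write $\nu=\nu_+$ and $\hat s=s/\sqrt n$, and rescale $\psi$ to unit Euclidean norm. Estimates hold with probability tending to one, uniformly over sample indices. Matrix errors are in operator norm.

### B.1 Concentration Estimates Used

Let $e_i=\mu^\top\xi_i$ and $e'_i=\nu^\top\xi_i$. Let $G_{ij}=\xi_i^\top\xi_j$ for $i\ne j$, with $G_{ii}=0$. Then
$$K=dI+\|\mu\|^2\mathbf 1\mathbf 1^\top+N,\qquad N=\tau^2ss^\top+G+R,$$
$$R=\operatorname{diag}(\|\xi_i\|^2-d)+e\mathbf 1^\top+\mathbf 1e^\top+se'^\top+e's^\top.$$

Gaussian and chi-square tail bounds show that $|G_{ij}|$ and $|\|\xi_i\|^2-d|$ are $O(\sqrt{d\log n})$. They also show that $e$ and $e'$ have norm $O(\|\mu\|\sqrt n)$ and entries $O(\|\mu\|\sqrt{\log n})$. The singular values of an $n\times d$ standard Gaussian matrix lie in $[\sqrt d-2\sqrt n,\sqrt d+2\sqrt n]$ with probability at least $1-2e^{-n/2}$. Since $n\|\mu\|^2\ll d$, these facts give
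$$\|G\|=O(\sqrt{nd}),\qquad \|R\|=o(\sqrt{nd}),\qquad \|R\mathbf 1\|_\infty=o(\sqrt{nd\log n}),\tag{8}$$
and $K=d(I+o(1))$.

We also need the row sums of $G$. Let $S=\sum_i\xi_i$. The vectors $\xi_i-S/n$ are jointly independent of $S$. We may therefore write their projections on $S/\|S\|$ as $Z_i-\bar Z$, with $Z_i$ independent standard Gaussians. Then
$$(G\mathbf 1)_i=\|S\|(Z_i-\bar Z)+\|S\|^2/n-\|\xi_i\|^2=\sqrt{nd}\,(Z_i+o(1)).\tag{9}$$

These estimates prove the two claims about the inputs in Section 5. All squared distances between distinct inputs are $(2+o(1))d$, so their MSDR tends to $1$. Also $JKJ=dJ+n\tau^2\hat s\hat s^\top+O(\sqrt{nd})$, whose top eigenvector is $\pm\hat s+o(1)$ when $n\tau^4\gg d$.

### B.2 Reducing the Walk to a Laplacian

The entrywise bounds also hold across classes. Together with $\|\mu\|^2\gg\sqrt{d\log n}$ and $\tau^2\le\|\mu\|^2/2$, they give the signs required in Assumption 3.1.

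Since $K\succ0$, we can write $a=\bar a(\mathbf 1+\eta)$ with $\bar a>0$ and $\eta\perp\mathbf 1$. Applying $J$ to $Ka=\mathbf 1$ gives $(dI+JNJ)\eta=-JN\mathbf 1$. As $s^\top\mathbf 1=0$ and $\|N\|=o(d)$, (8) yields
$$\|\eta\|=O(n/\sqrt d)=o(n^{-1/2}),\qquad \bar a=(1+o(1))/d.\tag{10}$$
Thus $a>0$, and Assumption 3.1 holds.

The initial pre-activations of a neuron are centered Gaussian with covariance proportional to $I+o(1)$. Comparing densities, they are all nonpositive with probability at most $(1/2+o(1))^n$. So the initialization is live with probability tending to one.

The eigenvalues of $P$ are almost surely distinct. Indeed, $K$ has a density, and the discriminant of $K\operatorname{diag}(K^{-1}\mathbf 1)$ is rational in $K$. It is nonzero at any positive definite $K$ with simple spectrum and $K\mathbf 1=\mathbf 1$.

Corollary 4.2 now applies. Computing the two sub-class means and variances of $\psi$ gives
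$$\mathrm{MSDR}_\infty=\frac{1+\langle\psi,\hat s\rangle^2}{1-\langle\psi,\hat s\rangle^2}.\tag{11}$$

Define
$$B=\max\{n\tau^2,\sqrt{2nd\log n}\},\qquad \beta=n\tau^2/B,\qquad \beta'=\sqrt{2nd\log n}/B,$$
$$Q=\frac{N-\operatorname{diag}(N\mathbf 1)}{B},\qquad \Lambda=-\frac{\operatorname{diag}(G\mathbf 1)}B.$$
By (8) and (9),
$$Q=\beta\hat s\hat s^\top+\Lambda+o(1),\qquad \|\Lambda\hat s\|=o(1),\tag{12}$$
and both $\max_i\Lambda_{ii}$ and $\|\Lambda\|$ equal $\beta'+o(1)$. Testing on $\hat s$ and on coordinate vectors shows that $\lambda_{\max}(Q)\ge\max(\beta,\beta')-o(1)=1-o(1)$.

**Lemma B.1.** *The vector $\psi$ is within $o(n^{-1/2})$ of a top unit eigenvector of a symmetric matrix $Q+o(n^{-1/2})$.*

*Proof.* Put $D=\operatorname{diag}(\mathbf 1+\eta)$ and $\tilde Q=(ND-\operatorname{diag}(ND\mathbf 1))/B$. From $P-I=K\operatorname{diag}(a)-\operatorname{diag}(Ka)$ we get
$$P-I=\bar a\,(B\tilde Q-n\|\mu\|^2I)\quad\text{on }\pi^\perp.$$
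Thus $\varphi_2$ is the top eigenvector of $\tilde Q$ on $\pi^\perp$.

The matrix $D^{1/2}\tilde QD^{-1/2}$ is symmetric. It differs from $Q$ by $O(\|\eta\|)$, since $\|N\|=O(B)$. Its top eigenvalue is therefore positive, whereas $\tilde Q\mathbf 1=0$. Hence its top eigenvector is $D^{1/2}\varphi_2$.

Finally, $\mathbf 1^\top\varphi_2=-\eta^\top\varphi_2$. So both centering and multiplication by $D^{1/2}$ change $\varphi_2$ by a relative amount $O(\|\eta\|)$. Apply (10). ∎

### B.3 Below the Threshold

Here $\beta'=1$, and $\beta$ is bounded away from $1$. By Lemma B.1 and (12),
$$(\beta\hat s\hat s^\top+\Lambda)\psi=\lambda\psi+o(1),\qquad \lambda\ge1-o(1).$$
Taking the inner product with $\hat s$ gives $(\lambda-\beta)\langle\hat s,\psi\rangle=o(1)$. By (11), $\mathrm{MSDR}_\infty\to1$.

It also follows that $\|(\lambda I-\Lambda)\psi\|=o(1)$. For fixed $\delta\in(0,1)$, all but $o(1)$ of the squared norm of $\psi$ therefore lies on $\{i:\Lambda_{ii}\ge1-\delta\}$. By (9) and Markov's inequality, this set has at most $n^{2\delta}$ elements. Letting $\delta\to0$ sufficiently slowly proves (b).

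### B.4 Above the Threshold

Here $\beta=1$, and $\beta'$ is bounded away from $1$. By (12), $Q\hat s=\hat s+o(1)$. By interlacing, the second eigenvalue of $Q$ is at most $\beta'+o(1)$. So the top eigenvalue is $1+o(1)$, the gap is bounded below, and the top unit eigenvector is $v=\hat s+o(1)$.

Lemma B.1 and the Davis–Kahan inequality give $\|\psi-v\|=o(n^{-1/2})$ after a choice of sign. In particular, (11) gives $\mathrm{MSDR}_\infty\to\infty$.

**Training samples.** The off-diagonal part of each row of $R/B$ has norm $O(\|\mu\|/\sqrt d)=o(n^{-1/2})$. Row $i$ of the eigenvalue equation therefore reads
$$(1-\Lambda_{ii}+o(1))v_i=\hat s_i+(Gv)_i/B+o(n^{-1/2}).\tag{13}$$

Let $Q^{(i)}$ be $Q$ computed with $\xi_i$ replaced by zero. It satisfies (12) with $\Lambda_{ii}$ replaced by zero, so it also has a gap bounded below. Its top unit eigenvector $v^{(i)}$, signed to align with $\hat s$, is independent of $\xi_i$.

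For $j\ne i$, put $t_j=(G_{ij}+e_i+s_je'_i)/B$. Then $|t_j|=O(n^{-1/2})$ and $\sum_{j\ne i}t_j=O(1)$. The vector $(Q-Q^{(i)})v$ has entry $t_j(v_i-v_j)$ at $j\ne i$. Its entry at $i$ is
$$\sum_{j\ne i}t_j(v_j-v_i)=(Gv)_i/B+O(|v_i|)+o(n^{-1/2}).$$
Using (13) for this entry, the whole vector has norm $O(|v_i|+n^{-1/2})$. The spectral gap then gives
$$\|v-v^{(i)}\|=O(|v_i|+n^{-1/2}).$$
As $\|G\|=o(B)$, replacing $v$ by $v^{(i)}$ in $(Gv)_i/B$ costs $o(|v_i|+n^{-1/2})$.

Conditionally on the other samples, $(Gv^{(i)})_i=\xi_i^\top\sum_{j\ne i}v_j^{(i)}\xi_j$ is centered Gaussian with variance at most $(1+o(1))d$. A union bound gives
$$\max_i|(Gv^{(i)})_i|/B\le(\beta'+o(1))/\sqrt n.$$
Substituting in (13),
$$(1-\Lambda_{ii}+o(1))\,s_iv_i\ge\frac{1-\beta'-o(1)}{\sqrt n}.$$
The first factor is positive and at most $2$. Hence $s_iv_i\ge c/\sqrt n$ for every $i$, and $\operatorname{sign}\psi=s$.

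**Fresh samples.** Let $x=\mu+s_0\nu+\xi$. With probability $1-o(1)$, all entries of $Xx$ are positive, so $\varrho(x)>0$.

Put $\tilde v=dK^{-1}\psi=\hat s+o(1)$. By (10), $\mathbf 1^\top\tilde v=d\bar a\,\eta^\top\psi=O(n/\sqrt d)$. Expanding,
$$d\,\psi(x)=s_0\tau^2\sqrt n\,\langle\hat s,\tilde v\rangle+\|\mu\|^2\mathbf 1^\top\tilde v+\tilde v^\top(e+s_0e')+(X^\top\tilde v)^\top\xi.$$
The second and third terms are $o(\sqrt d)$. The fourth is conditionally centered Gaussian with variance $\tilde v^\top K\tilde v=(1+o(1))d$. The first has sign $s_0$ and magnitude at least $(1-o(1))\sqrt{2d\log n}$. Thus $\operatorname{sign}\psi(x)=s_0$ with probability $1-o(1)$, and Corollary 4.2(d) completes the proof of (a). ∎
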